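# The farthest-element rule can destroy the convergence of Tseng's method on symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel Tseng method for common variational inclusions computes one forward-backward-forward step for each inclusion and keeps the step that moves farthest. We ask whether this rule inherits the convergence of the individual steps. We work on symmetric Hadamard manifolds, with a constant step size $\beta$, globally $L$-Lipschitz monotone forward fields, and monotone backward fields whose resolvents are defined everywhere.

A single solvable inclusion with a $1/L$-inverse strongly monotone forward field is solved from every starting point when $\beta L\le1/10$. However, on every nonflat space of rank at least two, we construct one pair of such inclusions, with a common solution, for which the parallel method fails for every $\beta\in(0,1/L)$. It fails on an open set of starting points depending on $\beta$. No such pair exists in flat or rank-one spaces.

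In the nonflat higher-rank case, the largest safe value of $\beta L$ for two or more inclusions has order $(\kappa R)^{-1/2}$ for large $R$. Here $-\kappa^2$ is the least curvature and $R$ bounds the initial distance to the solutions. Finally, on $\mathbb H^2\times\mathbb R^2$, even one inclusion can fail for arbitrarily small $\beta L$ if inverse strong monotonicity is dropped.

## 1. Introduction

Constrained minimization, saddle point problems and variational inequalities can all be written as inclusions for a sum of two monotone operators. In a real Hilbert space, the problem is to find $u$ such that
$$0\in(\Psi+\varphi)(u),\tag{1.1}$$
where $\Psi$ is monotone and $L$-Lipschitz and $\varphi$ is maximal monotone. Tseng [13] proposed the iteration
$$w_k=(I+\beta\varphi)^{-1}(v_k-\beta\Psi v_k),\qquad v_{k+1}=w_k+\beta(\Psi v_k-\Psi w_k).\tag{1.2}$$
If (1.1) is solvable and $\beta L<1$, it converges weakly to a solution.

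Suparatulatorn et al. [12] treated the common variational inclusion problem
$$0\in(\Psi_j+\varphi_j)(u),\qquad j=1,\dots,N.\tag{1.3}$$
They apply (1.2) to each inclusion and retain the result farthest from the current point. In a Hilbert space this selection costs nothing, because no candidate is farther from a common solution than the current point is.

On Hadamard manifolds, Chaipunya et al. [3] studied (1.1) for inverse strongly monotone $\Psi$, and Khammahawong et al. [8] introduced a version of (1.2). The paper [1] combines that version with the farthest-element rule, inertia and viscosity, and asserts convergence on every Hadamard manifold.

The closest quantitative results concern $N=1$ and $\varphi=0$. The step is then the corrected extragradient step of Zhang, Zhang and Sra [15], also analyzed in [7]. For saddle point problems, Martínez-Rubio et al. [11, Proposition 5] control the iterates with $\beta L$ of order $(1+\kappa R)^{-1/2}$. Here the curvature is at least $-\kappa^2$ and $R$ is the initial distance to a solution. These conditions are sufficient, and they do not say what happens when several inclusions compete for the next step.

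This leads to the following question about the method of [1].

> Suppose that Tseng's method solves each inclusion in (1.3) from every starting point, and that a common solution exists. Must the farthest-element rule find one, at least for a small enough step size?

We answer it on symmetric Hadamard manifolds, under Assumption 3.1 and with constant steps.

1. One inclusion with a $1/L$-inverse strongly monotone forward field is solved whenever $\beta L\le1/10$. This bound is independent of the curvature, dimension and starting point (Theorem 3.1).
2. On every nonflat space of rank at least two, one fixed pair of such inclusions defeats the farthest-element rule for every $\beta\in(0,1/L)$, from suitable starting points. This includes the positive definite $n\times n$ matrices, $n\ge2$, with the affine-invariant metric. The order $(\kappa R)^{-1/2}$ is sharp for the parallel method on these spaces (Theorem 3.2).
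3. The answer to the question is therefore affirmative exactly in flat and rank-one spaces (Corollary 3.1).
4. Inverse strong monotonicity cannot be removed from the first statement, even if $1/10$ is replaced by a smaller constant (Theorem 4.1).

The counterexample in the second statement survives the inertial and viscosity terms of [1] for suitable admissible parameters. Thus [1, Theorem 3.1] does not hold as stated.

## 2. Preliminaries

Let $\mathbb M$ be a finite-dimensional Hadamard manifold. We write $\log_x=\exp_x^{-1}$, and $\Gamma_{y,x}$ for parallel transport along the geodesic from $x$ to $y$. The map $\log_x$ is $1$-Lipschitz, and the field $x\mapsto-\log_xv$ is strongly monotone with modulus $1$. For a nonempty closed convex set $C$, we denote the distance function, projection and normal cone by $d_C$, $P_C$ and $N_C$. Balls are closed.

**Definition 2.1.**

(i) A multivalued field $\varphi$ is *monotone* if $\langle\Gamma_{y,x}\xi-\eta,\log_yx\rangle\ge0$ whenever $\xi\in\varphi(x)$ and $\eta\in\varphi(y)$.

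(ii) A field $\Psi$ is *$L$-Lipschitz* if $\|\Gamma_{y,x}\Psi(x)-\Psi(y)\|\le L\,d(x,y)$ for all $x,y$.

(iii) It is *$1/L$-inverse strongly monotone* if, for all $x,y$,
$$\langle\Gamma_{y,x}\Psi(x)-\Psi(y),\log_yx\rangle\ge L^{-1}\|\Gamma_{y,x}\Psi(x)-\Psi(y)\|^2 .$$

(iv) A monotone field $\varphi$ satisfies the *surjectivity condition* if for all $\lambda>0$ and $z\in\mathbb M$ there is $x$ with $\log_xz\in\lambda\varphi(x)$.

In (iv), the point $x=J_\lambda z$ is unique and $J_\lambda$ is nonexpansive. Moreover $\varphi$ is maximal monotone. Its graph is closed, since $\xi\in\varphi(x)$ is equivalent to $x=J_1(\exp_x\xi)$. Condition (iv) holds for normal cones, subdifferentials of proper lower semicontinuous convex functions, and maximal monotone fields with full domain; see [2, 10].

**Lemma 2.1** ([14]). *If the sectional curvature is at least $-\kappa^2$, then for $a,w\in\mathbb M$ and $e\in T_w\mathbb M$,*
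$$\|e\|^2\le d^2(\exp_we,a)-d^2(w,a)+2\langle e,\log_wa\rangle\le\big(1+\kappa\,d(w,a)\big)\|e\|^2 .$$

The lower bound is the usual comparison inequality. The upper bound is the one in [14], combined with $t\coth t\le1+t$.

**Lemma 2.2.** *Let $\varphi$ satisfy the surjectivity condition. Let $Y$ be a continuous field on $\mathbb M$ that is bounded, or monotone on the domain of $\varphi$. Then for each $v$ there is $w$ with $\log_wv\in\varphi(w)+Y(w)$.*

*Proof.* Let $\chi:\mathbb M\to[0,1]$ be continuous with compact support. The map
$$z\mapsto\exp_{J_1z}\big(\log_{J_1z}v-(\chi Y)(J_1z)\big)$$
is continuous and has bounded range. By Brouwer's theorem it has a fixed point $z$. Then $w=J_1z$ satisfies $\log_wv-(\chi Y)(w)\in\varphi(w)$.

Fix $a$ and $b\in\varphi(a)$. We have $\langle Y(w),\log_wa\rangle\le C\,d(w,a)$, with $C=\sup\|Y\|$ or $C=\|Y(a)\|$. Monotonicity gives
$$d(w,a)\big(d(w,a)-d(v,a)\big)\le\langle\log_wv,\log_wa\rangle\le(\|b\|+C)\,d(w,a).$$
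Thus $w$ lies in a ball independent of $\chi$. Take $\chi=1$ on that ball. ∎

**Lemma 2.3.** *An $L$-Lipschitz gradient of a convex function is $1/L$-inverse strongly monotone. If the curvature is at least $-1$ and $D$ is nonempty, closed and convex, this applies with $L=1$ to*
$$\Psi_D:=\nabla(\log\cosh d_D)=\tanh(d_D)\nabla d_D .$$

*Proof.* Almost everywhere, the Hessian $H$ satisfies $0\le H\le L$, so $\|Hu\|^2\le L\langle Hu,u\rangle$. Integrate along almost every geodesic, apply the Cauchy–Schwarz inequality, and extend by continuity.

The function $\log\cosh d_D$ is convex. It is also the infimum over $z\in D$ of the functions $\log\cosh d(\cdot,z)$, whose Hessians are at most $1$. Hence it is $C^{1,1}$, with Hessian between $0$ and $1$. ∎

Let $\mathrm{Rm}$ be the curvature tensor, and let $\mathcal J_X=-\mathrm{Rm}(\cdot,X)X\ge0$ be the Jacobi operator. The rank of a symmetric space includes the dimension of its Euclidean factor.

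**Proposition 2.1** (see [6]). *Let $\mathbb M$ be symmetric of rank $n$.*

(i) *The tensor $\mathrm{Rm}$ is parallel and the curvature operator is nonpositive. In particular,*
$$\langle \mathrm{Rm}(X,Y)Z,W\rangle^2\le\langle\mathcal J_XY,Y\rangle\langle\mathcal J_ZW,W\rangle .$$

(ii) *If $\mathcal J_X\ne0$, then $X$ is tangent to a complete totally geodesic $\mathbb H^2\times\mathbb R^{n-1}$ such that $\|\mathcal J_X\|=k^2\|X^h\|^2$. Here $-k^2$ is the curvature of $\mathbb H^2$ and $X^h$ is the component of $X$ along it.*

(iii) *If $n=1$ and $\mathbb M$ is nonflat, its curvature lies in $[-4,-1]$ after rescaling.*

For (ii), put $X$ in a maximal abelian subspace $\mathfrak a$ and choose a root $\alpha$ maximizing $|\alpha(X)|$. The Lie triple system $\mathfrak a\oplus\mathbb RY$, with $0\ne Y\in\mathfrak p_\alpha$, gives the submanifold.

The next lemma uses the fact that negative curvature bounds the size of a Lipschitz field. Related restrictions on smooth convex functions appear in [4, 5].

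**Lemma 2.4.** *Let $\mathbb M$ be symmetric and $o\in\mathbb M$.*

(i) *For a field $Z$, put $F(x)=\Gamma_{o,x}Z(x)$. Wherever the directional derivative exists,*
$$\|dF(Y)-\Gamma_{o,x}\nabla_YZ\|\le\|\mathcal J_{Z(x)}\|^{1/2}\|Y\| .$$

(ii) *If $\Psi$ is $L$-Lipschitz on $\mathbb M$, then $\|\mathcal J_{\Psi(x)}\|^{1/2}\le4L$ for all $x$. Consequently $x\mapsto\Gamma_{o,x}\Psi(x)$ is $5L$-Lipschitz.*

*Proof.* (i) Write $x=\exp_oX$ and identify tangent spaces along this geodesic by parallel transport. Let $Y(t)$ be the Jacobi field with $Y(0)=0$ and $Y(1)=Y$. By the variation formula for parallel transport, the difference in (i) is, up to sign,
$$\mathrm{Rm}(X,\bar Y)Z(x),\qquad \bar Y=\int_0^1Y(t)\,dt .$$
On the $\lambda^2$-eigenspace of $\mathcal J_X$, with $\lambda>0$, we have $\bar Y=\lambda^{-1}\tanh(\lambda/2)Y$. Hence $\langle\mathcal J_X\bar Y,\bar Y\rangle\le\|Y\|^2$, and Proposition 2.1(i) applies.

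(ii) Assume $\mathcal J_{\Psi(x)}\neq0$, and take the hyperbolic plane through $x$ from Proposition 2.1(ii). The tangential part $\Psi^h$ is $L$-Lipschitz on this plane. A circle through $x$ enclosing area $\pi/k^2$ has length $\pi\sqrt5/k$ and holonomy $-I$. Therefore $2\|\Psi^h(x)\|\le L\pi\sqrt5/k$, which gives $k\|\Psi^h(x)\|\le4L$. The last assertion follows from (i). ∎

## 3. Main result

### 3.1. Assumption

(A1) $\mathbb M$ is a symmetric Hadamard manifold with least sectional curvature $-\kappa^2$, where $\kappa=0$ in the flat case.

(A2) For $j=1,\dots,N$, the field $\Psi_j$ is monotone and $L$-Lipschitz on $\mathbb M$. The field $\varphi_j$ is monotone and satisfies the surjectivity condition.

(A3) $\Omega:=\bigcap_j(\Psi_j+\varphi_j)^{-1}(0)$ is nonempty.

### 3.2. Algorithm

**Initialization.** Choose $\beta\in(0,1/L)$ and $v_1\in\mathbb M$.

**Step 1.** For each $j$, find $w_k^j$ such that
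$$\log_{w_k^j}v_k-\beta\,\Gamma_{w_k^j,v_k}\Psi_j(v_k)\in\beta\varphi_j(w_k^j).$$

**Step 2.** Set
$$e_k^j=\beta\big(\Gamma_{w_k^j,v_k}\Psi_j(v_k)-\Psi_j(w_k^j)\big),\qquad y_k^j=\exp_{w_k^j}e_k^j .$$

**Step 3.** Choose $j_k$ maximizing $d(y_k^j,v_k)$ and set $v_{k+1}=y_k^{j_k}$.

We call any such sequence $\{v_k\}$ a *run*. Put $\ell=\beta L$, $p_k^j=\log_{w_k^j}v_k$ and $g_k^j=p_k^j-e_k^j$. Then
$$g_k^j\in\beta(\Psi_j+\varphi_j)(w_k^j),\qquad\|e_k^j\|\le\ell\|p_k^j\| .\tag{3.1}$$
We omit the superscript when $j=j_k$.

**Remark 3.1.**

1. These are Steps 1–3 of [1, Algorithm 3.3], with a constant step and without inertia. Rescaling the metric changes neither the runs nor $L$.
2. Step 1 is solvable by Lemma 2.2. By Lemma 2.4(i), the field $x\mapsto\Gamma_{x,v}u$ has covariant derivative of norm at most $\|\mathcal J_u\|^{1/2}$. So the inclusion in Step 1 is strongly monotone, and its solution is unique, when $\beta\|\mathcal J_{\Psi_j(v_k)}\|^{1/2}<1$. This holds if $\ell<1/4$, and also if $\beta\kappa\|\Psi_j(v_k)\|<1$.

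**Lemma 3.1.** *Suppose that Assumption 3.1 holds and $\ell\le1/\sqrt2$. For every run and every $a\in\Omega$,*
$$d^2(v_{k+1},a)\le d^2(v_k,a)-\|p_k\|^2+\big(1+2\kappa\,d(v_k,a)\big)\|e_k\|^2 .\tag{3.2}$$
*If $\sum_k\|e_k\|^2<\infty$, the run converges to a point of $\Omega$.*

### 3.3. Proof

By (3.1) and monotonicity,
$$\langle p_k-e_k,\log_{w_k}a\rangle\le0 .\tag{3.3}$$
Since $\|p_k\|^2\ge2\|e_k\|^2$, the lower bound in Lemma 2.1 gives
$$d^2(v_k,a)\ge\big(d(w_k,a)-\|e_k\|\big)^2+\|e_k\|^2 .$$
Thus $d(w_k,a)\le2d(v_k,a)$. Now apply the lower bound of Lemma 2.1 to $p_k$ and the upper bound to $e_k$. Subtracting and using (3.3) gives (3.2).

With $t_k=1+d^2(v_k,a)$, it follows that
$$t_{k+1}\le\big(1+(1+\kappa)\|e_k\|^2\big)t_k-\|p_k\|^2 .$$
If $\sum\|e_k\|^2<\infty$, then $t_k$ converges for each $a\in\Omega$, and $\|p_k\|\to0$. Step 3 gives, for every $j$,
$$(1-\ell)\|p_k^j\|\le d(y_k^j,v_k)\le d(v_{k+1},v_k)\le(1+\ell)\|p_k\|\to0 .$$
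The bounded sequence $\{v_k\}$ has a cluster point $x$. Passing to the limit in Step 1 gives $-\Psi_j(x)\in\varphi_j(x)$ for all $j$. So $x\in\Omega$, and taking $a=x$ shows that $v_k\to x$. ∎

We next give two sufficient conditions valid for all $N$. The first adapts the argument used for the corrected extragradient method in [11, 15].

**Lemma 3.2.** *Under Assumption 3.1, a run converges to a point of $\Omega$ in each of the following cases:*

(i) *$d(v_1,\Omega)\le R$ and $\ell^2(1+2\kappa R)\le1/2$;*

(ii) *$\mathbb M$ is flat or has rank one, and $\ell<1/\sqrt2$.*

### 3.4. Proof

(i) Choose $a$ in the closed set $\Omega$ with $d(v_1,a)\le R$. By induction, (3.2) gives
$$d^2(v_{k+1},a)\le d^2(v_k,a)-\tfrac12\|p_k\|^2 .$$
Hence $\sum\|e_k\|^2<\infty$, and Lemma 3.1 applies.

(ii) The flat case follows from (i). Otherwise rescale so that the curvature lies in $[-4,-1]$. For $a\in\Omega$ and $V=\cosh d(\cdot,a)$, Hessian comparison gives $V\le\operatorname{Hess}V\le2V$. Put
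$$P=\|p_k\|,\qquad Q=\sqrt2\|e_k\|\le P,\qquad\sigma=\frac{\langle\nabla V(w_k),e_k\rangle}{V(w_k)},\qquad G(t)=\cosh t+\sigma\frac{\sinh t}{t}.$$
Integrating the Hessian bounds along the two geodesics from $w_k$, and using (3.3), we get
$$V(v_k)\ge V(w_k)G(P),\qquad V(v_{k+1})\le V(w_k)G(Q).$$
Since $|\sigma|\le Q$, for $t>Q$ we have
$$G'(t)\ge\frac{\sinh t}{t}-e^{-t}\ge\frac{t^2}6+\frac t{1+t}\ge\frac t2 .$$
Therefore $V(v_{k+1})\le V(v_k)-\frac14(1-2\ell^2)\|p_k\|^2$, and Lemma 3.1 applies again. ∎

For one inclusion, monotonicity can also be applied between consecutive points $w_k$ and $w_{k+1}$. This removes the dependence on $R$ when the forward field is inverse strongly monotone.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds with $N=1$ and that $\Psi=\Psi_1$ is $1/L$-inverse strongly monotone. If $\beta L\le1/10$, then every run converges to a point of $\Omega$.*

### 3.5. Proof

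Write $\Gamma=\Gamma_{w_{k+1},w_k}$ and $s_k=\beta(\Gamma\Psi(w_k)-\Psi(w_{k+1}))$. Since $d(v_{k+1},w_k)=\|e_k\|$, Lemma 2.4(ii) gives
$$\|e_{k+1}-s_k\|\le5\ell\|e_k\| .\tag{3.4}$$
Since $\log_{w_{k+1}}$ is $1$-Lipschitz, we also have
$$\log_{w_{k+1}}w_k=g_{k+1}+r_k,\qquad\|r_k\|\le\|e_k\|+\|e_{k+1}\| .$$
By (3.1), the monotonicity of $\varphi_1$ and the inverse strong monotonicity of $\Psi$,
$$\begin{aligned}\frac2\ell\|s_k\|^2&\le2\langle\Gamma g_k-g_{k+1},\,g_{k+1}+r_k\rangle\\&=\|g_k\|^2-\|g_{k+1}\|^2+\|r_k\|^2-\|\Gamma g_k-g_{k+1}-r_k\|^2 .\end{aligned}\tag{3.5}$$
Let $E_n^2=\sum_{k\le n}\|e_k\|^2$ and $S_n^2=\sum_{k<n}\|s_k\|^2$. Summing (3.5), and applying Minkowski's inequality to (3.4), we obtain
$$S_n\le\sqrt{\ell/2}\,\big(\|g_1\|+2E_n\big),\qquad E_n\le\|e_1\|+S_n+5\ell E_n .$$
Hence
$$\big(1-5\ell-\sqrt{2\ell}\big)E_n\le\|e_1\|+\sqrt{\ell/2}\,\|g_1\| .$$
The coefficient on the left is positive for $\ell\le1/10$. So $\sum\|e_k\|^2<\infty$, and Lemma 3.1 completes the proof. ∎

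When the selected index changes, (3.5) is no longer available. We now show that convergence can then fail.

For the next two lemmas, let $\mathbb M$ be nonflat of rank at least two, rescaled so that $\kappa=1$. Apply Proposition 2.1(ii) to a unit vector with $\|\mathcal J_X\|=1$. This yields a totally geodesic $\Sigma=\mathbb H^2\times\mathbb R$ in which $\mathbb H^2$ has curvature $-1$.

For a closed half-plane $H\subset\mathbb H^2$ and $c\in\Sigma$, let $S(c)$ be the closed convex hull of $\{c\}\cup(H\times[-2,2])$.

**Lemma 3.3.** *Let $c=(x_c,z_c)$ satisfy $|z_c|\le1$ and $d(x_c,H)\ge T\ge3$. Let $n$ be a unit vector at $x_c$ whose geodesic ray meets $H$. Then every unit vector $u$ at $c$ pointing to a point of $S(c)$ satisfies $\|u-(n,0)\|\le4/T$.*

### 3.6. Proof

Put $t=d(x_c,H)$. The closed sector $W$ with vertex $x_c$ subtended by $H$ is convex. Its angle is $4\arctan e^{-t}\le1/T$. The set
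$$\{(x,z)\in W\times\mathbb R:\ |z-z_c|+3d(x,H)/t\le3\}$$
is closed and convex, and contains both $c$ and $H\times[-2,2]$. It therefore contains $S(c)$. Its points satisfy $|z-z_c|\le3d(x,x_c)/T$. So the angle between $u$ and $(n,0)$ is at most $3/T+1/T$. ∎

**Lemma 3.4.** *For every $\beta_0\in(0,1)$ there are a closed half-plane $H$, points $\bar v^j,\bar w^j\in\Sigma$ and balls $B^j$ of $\Sigma$, for $j=1,2$, with*
$$\bar w^j\in B^j\subset(\mathbb H^2\setminus H)\times[-2,2],$$
*and there are $\varrho>0$, $\theta<1$ and an open interval $I$ with $\beta_0\in I\subset(0,1)$, such that the following holds.*

*For arbitrary sets $Q_j,Q_j'\subset H\times[-2,2]$, put*
$$C_j=\overline{\operatorname{conv}}\big(\{\bar w^j\}\cup Q_j\big),\quad D_j=\overline{\operatorname{conv}}\big(B^j\cup Q_j'\big),\quad\varphi_j=N_{C_j},\quad\Psi_j=\Psi_{D_j}.$$
*Then the balls $B(\bar v^j,\varrho)$ of $\mathbb M$ are disjoint, and $B(\bar v^j,\varrho)$ misses $C_j$. For each $\beta\in I$, one iteration of Algorithm 3.2 maps $B(\bar v^j,\varrho)$ into $B(\bar v^{3-j},\theta\varrho)$.*

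*If $\beta_0\le1/2$, then also $d(\bar v^1,H\times\{0\})\le10^6/\beta_0^2$.*

### 3.7. Proof

*Construction.* Use coordinates $(q,h,z)$ on $\Sigma$, with metric $h^{-2}(dq^2+dh^2)+dz^2$. We write vectors in the orthonormal frame
$$E_1=-h\partial_h,\qquad E_2=h\partial_q,\qquad E_3=\partial_z .$$
This frame is parallel along curves on which $q$ is constant. The function $b=-\log h$ has gradient $E_1$, and $b''=1-(b')^2$ along unit-speed geodesics of $\mathbb H^2$.

Let $\varepsilon=\beta_0(1-\beta_0)/100$ and
$$s=\log\Big(\cosh(\sqrt2\varepsilon)+\tfrac1{\sqrt2}\sinh(\sqrt2\varepsilon)\Big).$$
Then $\varepsilon+\varepsilon^2/3\le\log(1+\varepsilon+\varepsilon^2)\le s\le\sqrt2\,\varepsilon$. At a point $w$ with $\log h=s$, define
$$e=(\varepsilon,\varepsilon,\varepsilon),\qquad p=(s,0,\tfrac12),\qquad y=\exp_we,\qquad v=\exp_wp .$$
By the equation for $b$, both $v$ and $y$ have $h=1$. After a translation in $q$ and $z$, the isometry $\iota(q,h,z)=(-q,h,-z)$ of $\Sigma$ interchanges them. Set
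$$c=\exp_v\big(-\tfrac12(1,1,1)\big),\qquad r=\tfrac{\sqrt3}2-\operatorname{artanh}\big(\sqrt3\,\varepsilon/\beta_0\big)>0.84 ,$$
and let $B$ be the ball of $\Sigma$ with center $c$ and radius $r$. Since $d(c,w)\le1/\sqrt2+s<0.72$, it contains $w$ and $y$.

Put $T=13/\varepsilon^2$ and $H=\{q^2+h^2\ge\exp(2T+4)\}$. This half-plane is at distance $T+2$ from $(0,1)$. The points $v,w,c$ lie within distance $1$ of $(0,1,0)$, and $B$ lies within distance $2$. Thus Lemma 3.3 applies at $w$ and at $c$, with direction $-E_1$.

Define
$$(\bar v^1,\bar w^1,B^1)=(v,w,B),\qquad(\bar v^2,\bar w^2,B^2)=(y,\iota w,\iota B).$$
If $\beta_0\le1/2$, then $d(v,H\times\{0\})\le T+3\le10^6/\beta_0^2$.

We have $L=1$ by Lemma 2.3. Step 1 has a unique solution by Remark 3.1, because $\|\Psi_j\|<1$. By symmetry it suffices to study the first candidate $y^1(x)$, computed from the current point $x$, for $x$ near $v$ and for $x$ near $y$.

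*The field $\Psi_1$.* The equation for $b$ gives
$$\langle\log_cv,E_1\rangle=\tfrac1{\sqrt2}\tanh\Big(\operatorname{artanh}\tfrac1{\sqrt2}-\tfrac1{\sqrt2}\Big)>0.1 .$$
By Lemma 3.3, $\log_cv$ makes an obtuse angle with every direction into $S(c)$. Hence $P_{S(c)}v=c$.

The set $D_1$ contains $B$ and lies in the closed $r$-neighborhood of $S(c)$. So $P_{D_1}v$ is the point of $[c,v]$ at distance $r$ from $c$. Consequently
$$\Psi_1(v)=\frac\varepsilon{\beta_0}(1,1,1),\qquad\beta_0\Gamma_{w,v}\Psi_1(v)=e,\qquad\Psi_1(w)=0,\qquad\Psi_1(y)=0 .\tag{3.6}$$

*The first candidate near $v$.* The vector $g=p-e$ satisfies $\|g\|<1$ and $\langle g,E_1\rangle\ge\varepsilon^2/3$. Since $C_1\subset S(w)$, every unit vector $u$ at $w$ pointing into $C_1$ satisfies
$$\langle g,u\rangle\le-\frac{\varepsilon^2}3+\frac4T=-\frac{\varepsilon^2}{39}.$$
Thus $N_{C_1}(w)$ contains the ball of radius $\varepsilon^2/39$ about $g$ in $T_w\mathbb M$. For $(x,\beta)$ near $(v,\beta_0)$, Step 1 therefore returns $w$, and
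$$y^1(x)=\exp_w\big(\beta\,\Gamma_{w,x}\Psi_1(x)\big).$$
At $(v,\beta_0)$ this point is $y$, by (3.6).

By Lemma 2.4(i), the derivative of $x\mapsto\Gamma_{w,x}\Psi_1(x)$ has norm at most $1+\|\Psi_1(x)\|$. By Rauch's theorem, $\exp_w$ is $(1+t)$-Lipschitz on the ball of radius $t\le1$ about $0$. Moreover,
$$\beta_0\big(1+\|\Psi_1(v)\|\big)\big(1+\|e\|\big)\le\beta_0\Big(1+\frac{1-\beta_0}{50}\Big)^2<1 .$$
Choose $\theta$ strictly between the middle expression and $1$. Then choose $\varrho$ small, and finally $I$ short. This makes $y^1$ map $B(v,\varrho)$ into $B(y,\theta\varrho)$ for all $\beta\in I$. These choices use only (3.6) and $L=1$, so they do not depend on $Q_j$ or $Q_j'$.

Lemma 3.3 also shows that $v\notin S(w)$. We may therefore require $B(v,\varrho)\cap S(w)=\emptyset$ and $\varrho\le1/100$.

*The first candidate near $y$.* For $x\in B(y,\varrho)$ we have $\|\Psi_1(x)\|\le\varrho$. Strong monotonicity of $N_{C_1}-\log_{(\cdot)}x$ shows that the solution $w^1(x)$ of Step 1 lies within $\varrho$ of $P_{C_1}x$. Hence
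$$d(x,y^1(x))\le2\,d(x,w^1(x))\le2\big(\sqrt3\,\varepsilon+2\varrho\big)<0.1 .$$

*The selection.* We have $d(v,y)\ge\frac12-\varepsilon$. On $B(v,\varrho)$, the first candidate thus moves by more than $0.4$. By the symmetric estimate, the second moves by less than $0.1$. So Step 3 selects $j=1$ on $B(v,\varrho)$, and likewise $j=2$ on $B(y,\varrho)$. ∎

**Theorem 3.2.** *Let $\mathbb M$ be a nonflat symmetric Hadamard manifold of rank at least two.*

(i) *There is one problem satisfying Assumption 3.1, with $N=2$, each $\Psi_j$ the gradient of a convex function and each $\varphi_j$ a normal cone, such that:*

- *each inclusion alone is solved from every starting point, for every $\beta\le1/(10L)$;*
- *for every $\beta\in(0,1/L)$, there is a nonempty open set of starting points whose runs alternate forever between two disjoint balls that miss $\Omega$.*

(ii) *Let $0<\ell\le1/2$ and $\kappa R\ge10^6/\ell^2$. There is a problem of the same form with a nonconvergent run for which $\beta L=\ell$ and $d(v_1,\Omega)\le R$. Thus the order $(\kappa R)^{-1/2}$ in Lemma 3.2(i) is sharp as $R\to\infty$, for every $N\ge2$.*

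### 3.8. Proof

Rescale so that $\kappa=1$.

(i) Countably many of the intervals from Lemma 3.4, say $I_1,I_2,\dots$, cover $(0,1)$. Move the corresponding configurations by isometries of $\mathbb H^2$ so that the open half-planes $\mathbb H^2\setminus H_n$ are pairwise disjoint and all miss some point $x_0$. Put $a=(x_0,0)$ and
$$C_j=\overline{\operatorname{conv}}\big(\{a\}\cup\{\bar w_n^j:n\ge1\}\big),\qquad D_j=\overline{\operatorname{conv}}\Big(\{a\}\cup\bigcup_nB_n^j\Big).$$
Let $\varphi_j=N_{C_j}$ and $\Psi_j=\Psi_{D_j}$. Then $L=1$ and $a\in\Omega$. Lemma 2.3 and Theorem 3.1 give the first assertion.

Given $\beta\in(0,1)$, choose $n$ with $\beta\in I_n$. The point $a$, and all $\bar w_m^j$ and $B_m^j$ with $m\ne n$, lie in $H_n\times[-2,2]$. Lemma 3.4 therefore applies to the $n$-th configuration. Since $\Omega\subset C_1\cap C_2$, it gives the second assertion.

(ii) Apply Lemma 3.4 with $\beta_0=\ell$ and $Q_j=Q_j'=\{a\}$, where $a$ is the point of $H\times\{0\}$ nearest to $\bar v^1$. Start at $\bar v^1$. For $N>2$, repeat one of the inclusions. ∎

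Lemma 3.2(ii) and Theorem 3.2(i) together give the following classification.

**Corollary 3.1.** *For a symmetric Hadamard manifold $\mathbb M$, the following are equivalent.*

(i) *$\mathbb M$ is flat or has rank one.*

(ii) *For every problem satisfying Assumption 3.1 and every $\beta<1/(\sqrt2L)$, every run converges to a point of $\Omega$.*

(iii) *For every such problem there is some $\beta\in(0,1/L)$ for which every run converges.*

**Remark 3.2.** The problem in Theorem 3.2(i) also defeats the full Algorithm 3.3 of [1]. In the notation used there, fix $\mu\in(0,1)$ and an initial step $\beta\le\mu/L$. Take
$$U=\mathrm{Id},\quad h\equiv a,\quad\eta_k=0,\quad\delta_k=\frac1{k+k_0},\quad\epsilon_k=\delta_k^2,\quad x_0=x_1=\bar v_n^1,$$
where $\beta\in I_n$. The self-adaptive rule keeps the step equal to $\beta$. For large $k_0$, viscosity and inertia together displace each selected point by less than $(1-\theta)\varrho$, with $\theta,\varrho$ from Lemma 3.4. The alternation therefore continues forever.

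The proof in [1] relies on its Lemma 2.1, which says that $x\mapsto\log_xw$ is $1$-Lipschitz. In $\mathbb H^2$, the covariant derivative of this field has norm $d\coth d>1$, where $d=d(x,w)>0$. See [9] for other Euclidean identities that force a Hadamard manifold to be flat.

## 4. Example

We now give an exact orbit showing that inverse strong monotonicity cannot be removed from Theorem 3.1.

**Theorem 4.1.** *Let $\mathbb M=\mathbb H^2\times\mathbb R^2$ and $0<\ell<1/4$. There is a problem satisfying Assumption 3.1 with $N=1$, and a run with $\beta L=\ell$, that stays at a fixed positive distance from $\Omega$.*

### 4.1. Proof

Identify $\mathbb R^2$ with $\mathbb C$. Use polar coordinates $(r,\vartheta)$ on $\mathbb H^2$, with metric $dr^2+\sinh^2r\,d\vartheta^2$ and unit angular field $e_\vartheta=\partial_\vartheta/\sinh r$. Let $a$ be the origin of $\mathbb M$. Put
$$\beta=1,\qquad\varepsilon=\ell/50,\qquad\delta=\tfrac12\log\cosh\varepsilon,\qquad\Delta=5\sqrt{\varepsilon/\delta}\ge1 .$$

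*The orbit.* Let $R\ge1$, to be chosen large, and define $R'$ by $\cosh R'=\cosh R\cosh\varepsilon$. Then $R'-R\ge2\delta$, and
$$\exp_{(R,0)}(\varepsilon e_\vartheta)=(R',\alpha)\quad\text{for some }\alpha\in(0,\pi/2).$$
Consider the equation
$$Z\,|1-i\varepsilon|=\big|(Z+\Delta)(e^{i\alpha}-i\varepsilon)-\varepsilon\Delta\big| .\tag{4.1}$$
At $Z=0$ the left side is smaller. For large $Z$ it is larger, because $|e^{i\alpha}-i\varepsilon|^2=1+\varepsilon^2-2\varepsilon\sin\alpha$. So there is a solution $Z>0$. With $A=\sqrt{1+\varepsilon^2}$, the triangle inequality in (4.1) gives
$$(Z+\Delta)\frac{\varepsilon\sin\alpha}{A}\le(Z+\Delta)\big(A-|e^{i\alpha}-i\varepsilon|\big)\le(A+\varepsilon)\Delta .$$
Hence $(Z+\Delta)\sin\alpha\le2\Delta/\varepsilon$.

Define
$$u(z)=\min\{(|z|-Z)_+,\Delta\},\qquad B(z)=\varepsilon\Big(u(z)\frac z{|z|}+iz\Big),\qquad B(0)=0.$$
The map $B$ is $2\varepsilon$-Lipschitz, and $\langle dB(\zeta),\zeta\rangle\ge\varepsilon\,du(\zeta)^2$ almost everywhere. Put
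$$z_v=\frac{(Z+\Delta)\,Z(1-i\varepsilon)}{(Z+\Delta)(e^{i\alpha}-i\varepsilon)-\varepsilon\Delta}.$$
By (4.1), $|z_v|=Z+\Delta$. Substitution gives
$$z_y:=Z+B(z_v)-B(Z)=e^{i\alpha}z_v .\tag{4.2}$$
We have $|z_y-z_v|\le4\Delta/\varepsilon$ and $|z_y-Z|\le2\varepsilon|z_v-Z|$. Thus $|z_v-Z|\le5\Delta/\varepsilon$, and
$$\Lambda:=-Z\operatorname{Re}(z_v-z_y)=\tfrac12\big(|z_v-Z|^2-|z_y-Z|^2\big)\in\big[0,\,13\Delta^2/\varepsilon^2\big].\tag{4.3}$$
This bound does not depend on $R$. In the coordinates $(r,\vartheta,z)$, set
$$v=(R',0,z_v),\qquad w=(R,0,Z).$$

*The field $\Psi$.* Let $\chi(r)$ equal $1$ on $[0,R'+1]$, equal $0$ on $[R'+2,\infty)$, and be affine in between. Define
$$m(r)=\delta\min\{r,1\}+5\varepsilon\min\{(r-R')_+,2\},$$
$$\Psi=\Big(m(r)\,\partial_r+\frac{\varepsilon\,u(z)\chi(r)}{\Delta\sinh R'}\,\partial_\vartheta,\ B(z)\Big).$$
The field $\partial_\vartheta$ is Killing. So for $\xi=(\xi_r\partial_r+\xi_\vartheta e_\vartheta,\zeta)$ we have, almost everywhere,
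$$\langle\nabla_\xi\Psi,\xi\rangle\ge m'\xi_r^2+m\coth r\,\xi_\vartheta^2+\varepsilon\,du(\zeta)^2+\frac{\varepsilon\sinh r}{\Delta\sinh R'}\big(u\chi'\xi_r+\chi\,du(\zeta)\big)\xi_\vartheta .$$
On the support of $\chi$ we have $\sinh r\le\cosh r\le9\sinh R'$. The two mixed terms are absorbed as follows.

- The term containing $du(\zeta)$ has absolute value at most $(9\varepsilon/\Delta)|du(\zeta)\xi_\vartheta|\le\varepsilon\,du(\zeta)^2+\delta\xi_\vartheta^2$. Also $m\coth r\ge\delta$ everywhere.
- The term containing $\chi'$ has absolute value at most $9\varepsilon|\xi_r\xi_\vartheta|$. It occurs only on $[R'+1,R'+2]$, where $m'=5\varepsilon$ and $m\ge\delta+5\varepsilon$.

Thus $\Psi$ is monotone. Since $\|\nabla\partial_\vartheta\|=\cosh r$, the radial, angular and Euclidean parts of $\Psi$ have Lipschitz constants at most $15\varepsilon$, $27\varepsilon$ and $2\varepsilon$. We may therefore take $L=50\varepsilon=\ell$. Finally, $\Psi(a)=0$ and
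$$\Gamma_{w,v}\Psi(v)-\Psi(w)=(\varepsilon e_\vartheta,\ z_y-Z).\tag{4.4}$$

*The field $\varphi$.* Step 1 returns $w$ if $\varphi(w)$ contains $\eta:=\log_wv-\Gamma_{w,v}\Psi(v)$. The radial component of $\eta$ is $R'-R-\delta\ge\delta$. By (4.2) and (4.3), its Euclidean component has real part $-\Lambda/Z$.

For $x=(r,\vartheta)$, define
$$G(x,z)=\frac\Lambda{RZ}\operatorname{Re}\big(\bar z\,re^{i\vartheta}\big)+c_0\sqrt{1+r^2},\qquad X=\big(\nabla_xG+c_1\partial_\vartheta,\ -\nabla_zG+ic_2z\big).$$
Choose $c_0$ so that
$$\frac\Lambda R+\frac{c_0R}{\sqrt{1+R^2}}=R'-R-\delta .$$
Then $X(w)$ and $\eta$ agree in the two components just computed. Choose the real numbers $c_1,c_2$ to match the other two, so that $X(w)=\eta$.

In the frame $(\partial_r,e_\vartheta)$,
$$\operatorname{Hess}(r\cos\vartheta)=\begin{pmatrix}0&-(r/\sinh r)'\sin\vartheta\\-(r/\sinh r)'\sin\vartheta&(\coth r-r/\sinh^2r)\cos\vartheta\end{pmatrix},$$
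$$\operatorname{Hess}\sqrt{1+r^2}=\operatorname{diag}\Big((1+r^2)^{-3/2},\ \frac{r\coth r}{\sqrt{1+r^2}}\Big).$$
The first matrix is bounded, and its off-diagonal entries decay exponentially. The last entry of the second matrix is at least $1/\sqrt2$. Hence, for an absolute constant $C_0$,
$$\pm\operatorname{Hess}(r\cos\vartheta)\le C_0\operatorname{Hess}\sqrt{1+r^2}.$$
The same holds after any rotation of $\vartheta$.

By (4.3), we can choose $R$ so large that $c_0\ge\delta-\Lambda/R\ge C_0\Lambda/R$. Then $G$ is convex in $x$ and affine in $z$ on $C=\mathbb H^2\times\{|z|\le Z\}$. The two added fields are Killing, so $X$ is monotone on $C$.

Set $\varphi=X+N_C$. By Lemma 2.2 it satisfies the surjectivity condition. Also $\eta\in\varphi(w)$, and $a\in\Omega$ because $X(a)=0$.

*Conclusion.* Let $\mathcal R$ be the isometry that rotates both factors through the angle $\alpha$. Both $\Psi$ and $\varphi$ are invariant under $\mathcal R$. Step 1 has a unique solution because $\ell<1/4$. By (4.2) and (4.4), one iteration sends $v$ to $\mathcal Rv$. The run starting at $v$ is therefore $v_k=\mathcal R^{k-1}v$.

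If $v$ belonged to $\Omega$, Step 1 would return $v$, whereas it returns $w\ne v$. Since $\Omega$ is closed and invariant under $\mathcal R$, we conclude that $d(v_k,\Omega)=d(v,\Omega)>0$ for all $k$. ∎

**Remark 4.1.** The field $\Psi$ above rotates a Euclidean plane. We have not determined whether one merely monotone inclusion can fail for arbitrarily small $\beta L$ on a higher-rank space whose Euclidean factor has dimension at most one. For two inclusions, Corollary 3.1 covers every symmetric Hadamard manifold.

## References

[1] Source manuscript on an inertial forward-backward-forward splitting method for common solutions of variational inclusions and fixed point problems on Hadamard manifolds. Author and publication details were not included in the copy used.

[2] P. Chaipunya, On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers, arXiv:2610.25080.

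[3] P. Chaipunya, K. Khammahawong and P. Kumam, Iterative algorithm for singularities of inclusion problems in Hadamard manifolds, *J. Inequal. Appl.* (2021).

[4] C. Criscitiello and N. Boumal, Curvature and complexity: Better lower bounds for geodesically convex optimization, *COLT* (2023).

[5] L. Hamilton and A. Moitra, A no-go theorem for robust acceleration in the hyperbolic plane, *NeurIPS* (2021).

[6] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, 1978.

[7] M. I. Jordan, T. Lin and E.-V. Vlatakis-Gkaragkounis, First-order algorithms for min-max optimization in geodesic metric spaces, arXiv:2206.02041.

[8] K. Khammahawong, P. Kumam, P. Chaipunya and J. Martínez-Moreno, Tseng's methods for inclusion problems on Hadamard manifolds, *Optimization* 71 (2022).

[9] A. Kristály, C. Li, G. López-Acedo and A. Nicolae, What do "convexities" imply on Hadamard manifolds?, *J. Optim. Theory Appl.* 170 (2016).

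[10] C. Li, G. López and V. Martín-Márquez, Monotone vector fields and the proximal point algorithm on Hadamard manifolds, *J. London Math. Soc.* 79 (2009).

[11] D. Martínez-Rubio, C. Roux, C. Criscitiello and S. Pokutta, Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties, arXiv:2305.16186.

[12] R. Suparatulatorn, W. Cholamjiak, A. Gibali and T. Mouktonglang, A parallel Tseng's splitting method for solving common variational inclusion applied to signal recovery problems, *Adv. Difference Equ.* (2021).

[13] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000), 431–446.

[14] H. Zhang and S. Sra, First-order methods for geodesically convex optimization, *COLT* (2016).

[15] P. Zhang, J. Zhang and S. Sra, Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm, arXiv:2202.06950.
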